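# No weight function makes the harmonic oscillator test for multivariate normality rate optimal over Sobolev classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normality test of Dörr, Ebner and Henze is a weighted $L^2$-distance between Laplacians of characteristic functions. We determine how much can be gained by changing its weight, allowing any deterministic weight that depends on the sample size $n$. The dimension $d$ is fixed, and the alternatives are standardized bounded densities with bounded eighth moment. Over a Sobolev ball of smoothness $s\ge d/2$, the best attainable $L^2$ separation rate is $n^{-2s/(4s+d+8)}$, whereas the minimax rate is $n^{-2s/(4s+d)}$. For $s<d/2$ we find the best rate up to at most a power of $\log n$, and it is again polynomially suboptimal. For $d=1$ the best rate in Kolmogorov distance is $n^{-2/11}$. Each lower bound comes from one explicit sequence of densities that defeats all weights at once.

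## 1 Introduction

Many affine invariant tests for multivariate normality are weighted $L^2$-statistics, see the survey [9]. The prototype is the BHEP test [3, 13], whose limit null distribution is by now well understood [8]. Dörr, Ebner and Henze [6] used the harmonic oscillator to motivate a statistic built on the Laplacian of the empirical characteristic function. They showed that it detects contiguous alternatives at the rate $n^{-1/2}$. They also mentioned two ways of modifying it: other weight functions, and a data-driven tuning parameter.

Results on kernel tests for a simple hypothesis suggest that such modifications should make the test rate optimal. A fixed kernel is suboptimal [1, 12], but a Gaussian kernel with shrinking bandwidth attains Ingster's minimax rate [14, 16], and regularization has the same effect [11]. Ermakov [10] describes the alternatives detected by quadratic statistics with regular coefficients. Janssen [15] shows that every test has little power in most directions, which depend on the test. We know of no earlier lower bound that covers all weights and estimated parameters. We prove one, and it shows that the test of [6] cannot be repaired by reweighting.

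To be specific, let $X,X_1,\ldots,X_n$ be i.i.d. in $\mathbb R^d$ with density $f$, where $n\ge d+1$. We write $\mathbb P_f$ and $\mathbb E_f$ accordingly, $|\cdot|$ for the Euclidean norm, and $\hat f(t)=\int e^{\mathrm it^\top x}f(x)\,dx$. Let $\varphi$ be the density of $\mathrm N_d(0,\mathrm I_d)$ and $\psi=\hat\varphi$. With the sample mean $\overline X_n$ and $S_n=n^{-1}\sum_j(X_j-\overline X_n)(X_j-\overline X_n)^\top$, put
$$Y_j=S_n^{-1/2}(X_j-\overline X_n),\qquad \psi_n(t)=\frac1n\sum_{j=1}^ne^{\mathrm it^\top Y_j}.$$
A *weight* is a deterministic Borel measure $w$ with $0<\int\min(1,|t|^2)\,w(dt)<\infty$. It may depend on $n$, have atoms, or have infinite mass. Define
$$T_n(w)=n\int|\Delta\psi_n(t)-\Delta\psi(t)|^2\,w(dt).$$
The statistic $T_{n,a}$ of [6] corresponds to $w(dt)=e^{-a|t|^2}dt$.

Fix $s>0$ and $\alpha,\beta>0$ with $\alpha+\beta<1$. The test based on a statistic rejects when the statistic exceeds its $(1-\alpha)$-quantile under $\mathbb P_\varphi$. Our lower bounds use the level only at $\varphi$. Our upper bounds concern affine invariant statistics, which keep the level on the whole normal family.

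Let $\|f\|_{H^s}^2=(2\pi)^{-d}\int(1+|t|^2)^s|\hat f(t)|^2dt$, and fix $M>\max(\mathbb E_\varphi|X|^8,\|\varphi\|_{H^s})$. The classes of alternatives are
$$\mathcal P=\{f:\ \mathbb E_fX=0,\ \mathbb E_fXX^\top=\mathrm I_d,\ f\le M,\ \mathbb E_f|X|^8\le M\},\qquad \mathcal P_s=\{f\in\mathcal P:\|f\|_{H^s}\le M\}.$$
The *separation radius* of a test is the infimum of all $\rho$ such that its power is at least $1-\beta$ against each $f\in\mathcal P_s$ with $\|f-\varphi\|_2\ge\rho$. Put
$$m=\min\Big(2,\frac{4s}d\Big),\qquad h_n=\max\Big(n^{-\frac2{4s+4m+d}},\ n^{-\frac3{4s+4m+2d}}\Big),\qquad\rho_n=h_n^s .$$

**Theorem 1.1.** *There are $c,C,n_0>0$, depending only on $d,s,M,\alpha,\beta$, such that the following holds for $n\ge n_0$.*

a) *For every weight $w$, the test based on $T_n(w)$ has separation radius at least $c\rho_n$.*

b) *A sum of two Gaussian weights attains radius at most $C\rho_n$ if $d<4s+4m$, and at most $C(\log n)^{3+3d/4}\rho_n$ otherwise. If $d<2s+2m$, the radius $C\rho_n$ is attained by $T_{n,a}$ with $a=h_n^2$.*

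c) *The smallest radius of any level-$\alpha$ test has order $n^{-2s/(4s+d)}$. A BHEP test attains this order. If $s>d/2$, so does $T_{n,a}$ with suitable $a$, once $\Delta$ is replaced by $\Delta-1$.*

**Remark 1.2.** For $s\ge d/2$ we have $m=2$ and $d<2s+2m$. The best rate over all weights is then exactly
$$\rho_n=n^{-2s/(4s+d+8)},$$
which is the minimax rate for dimension $d+8$. For $d=s=1$, detecting all alternatives at distance $\varepsilon$ takes order $\varepsilon^{-13/2}$ observations instead of $\varepsilon^{-5/2}$.

The loss has two sources. The Laplacian multiplies the $j$th observation by $|Y_j|^2$, which suppresses the centre of the distribution. This produces the term $4m$. Moreover, the diagonal of the statistic is essentially Mardia's kurtosis, whose fluctuations produce the second entry of $h_n$.

Section 2 provides two basic tools. Section 3 shows that the null distribution of $T_n(w)$ is spread out, uniformly in $w$. Section 4 constructs alternatives that no weight detects, and Section 5 gives power bounds for Gaussian weights. Section 6 proves Theorem 1.1 and treats combined tests and the Kolmogorov distance. Section 7 contains concluding remarks. The longer proofs are in Appendix A.

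Throughout, $c$ and $C$ are positive constants that may change from line to line. They never depend on $n$ or on the weight.

## 2 Two basic tools in a Hilbert space setting

The integrand of $T_n(w)$ is even and vanishes at $0$. We may therefore take $w$ symmetric and ignore $t=0$. Put $\ell(t)=\min(1,|t|)$ and $\omega=\ell^2w$. Let $\mathbb H$ be the real Hilbert space of all $v\in L^2(\omega)$ with $v(-t)=\overline{v(t)}$. Its scalar product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Define $\chi(y)\in\mathbb H$ by
$$\chi_t(y)=\frac{|y|^2\big(e^{\mathrm it^\top y}-\psi_*(t)\big)}{\ell(t)},\qquad\psi_*(t)=\Big(1-\frac{|t|^2}d\Big)\psi(t).$$
Since $\Delta\psi=-d\psi_*$ and $\sum_j|Y_j|^2=nd$, we have
$$T_n(w)=\Big\|\frac1{\sqrt n}\sum_{j=1}^n\chi(Y_j)\Big\|^2,\qquad\mathbb E_\varphi\chi(X)=0.\tag{1}$$
With $Q$ running through the cubes $z+[-\frac12,\frac12)^d$, $z\in\mathbb Z^d$, put
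$$W=\omega(\mathbb R^d),\qquad\sigma^2=\sum_Q\omega(Q)^2,\qquad\tau=\sigma+\frac W{\sqrt n}.$$
For an affine map $\theta x=Ax+b$, write $|\theta|=\|A-\mathrm I_d\|_{\rm sp}+|b|$, with the spectral norm, and let $\Theta=\{\theta:|\theta|\le1/10\}$.

**Lemma 2.1.** *For $y\in\mathbb R^d$, $t\neq0$, $\theta\in\Theta$ and $v\in\mathbb H$:*

a) $|\chi_t(y)|\le C|y|^2(1+|y|)$ *and* $\big|\,\|\chi(y)\|^2-W|y|^4\big|\le C\sigma|y|^4(1+|y|)^2$.

b) *The mean $\mu_\theta=\mathbb E_\varphi\chi(\theta X)$ satisfies $\int|\mu_\theta|\,d\omega\le C\sigma|\theta|$ and $\|\mu_\theta\|^2\le C\sigma|\theta|^2$.*

c) $\mathbb E_\varphi\langle\chi(\theta X),v\rangle^2\le C\min(\sigma\|v\|^2,\ \sigma^2\|v\|_\infty^2)$.

Let $\hat\theta$ be the empirical standardization, so that $Y_j=\hat\theta X_j$. A weight may sit at frequencies far above $\sqrt n$, where the Taylor expansions of [6] are unavailable. The next lemma replaces them. It uses the idea, familiar from conditional limit theorems such as [5], that conditioning on a sum has a bounded effect on a fixed fraction of the sample.

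**Lemma 2.2.** *Let $f\in\mathcal P$, $n\ge n_0$ and $1\le L\le c\sqrt n$. For a suitable constant $C_0$, the set $\Theta_L=\{|\theta|\le C_0L/\sqrt n\}$ lies in $\Theta$, we have $\mathbb P_f(\hat\theta\notin\Theta_L)\le CL^{-2}$, and the following holds.*

a) *If the event $E(\theta)$ depends measurably on $\theta$ and on a fixed set of at most $3n/4$ observations, then*
$$\mathbb P_f(E(\hat\theta))\le CL^{-2}+CL^D\sup_{\theta\in\Theta_L}\mathbb P_f(E(\theta)),\qquad D:=\frac{d(d+3)}2 .$$

b) *Let $R(\theta)=\sum_{j,k}R_{\theta,j,k}(X_j,X_k)$. Suppose that, for each fixed $\theta\in\Theta_L$, the sum over any set of pairs $(j,k)$ has second moment at most $v$. Then, for $y>0$,*
$$\mathbb P_f(|R(\hat\theta)|>y)\le CL^{-2}+CL^Dv/y^2.$$

## 3 The spread of the null distribution of $T_n(w)$

A small change in a statistic can matter if its null distribution is concentrated near the critical value. The next result excludes concentration below the scale $\tau$.

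**Theorem 3.1.** *There are $C,\delta_0>0$, depending only on $d$, such that for every weight and every $y>0$,*
$$\sup_x\mathbb P_\varphi\big(|T_n(w)-x|\le y\tau\big)\le C(y+1/n)^{\delta_0}.$$

The proof, given in Appendix A, reflects triples of observations in their own mean. This preserves $\overline X_n$, $S_n$ and the null law, and it turns $T_n(w)$ into a quadratic polynomial in independent signs. If $\sigma$ is much smaller than $\tau$, the statistic is instead close to a multiple of Mardia's kurtosis, as in the limit $a\to0$ in Section 2 of [6].

## 4 Invisible alternatives

Let $n^{-1/(d+2)}\le r\le1$ and $B=\{|x|\le r\}$. We consider densities $\varphi+g$, where
$$g=0\text{ outside }B,\qquad|g|\le\varphi/2,\qquad\int Pg=0\ \text{ for all polynomials $P$ of degree at most }4.\tag{2}$$
Put
$$\lambda=n\,r^4\min\big(\|\hat g\|_4^2,\ \sqrt n\,\|\hat g\|_\infty^2\big),\qquad\eta=r+\lambda .$$
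The factor $r^4$ is due to the Laplacian.

**Theorem 4.1.** *There are $C,\delta>0$, depending only on $d$, with the following property. Let $r$ and $g$ be as above, let $w_1,\ldots,w_N$ be weights, and let $x_1,\ldots,x_N\in\mathbb R$. If $\phi$ is a $[0,1]$-valued function of the indicators $\mathbf 1\{T_n(w_i)>x_i\}$, $i\le N$, then*
$$|\mathbb E_{\varphi+g}\phi-\mathbb E_\varphi\phi|\le CN\eta^\delta .$$

The proof uses two lemmas on the reduced data
$$\mathcal G=\big(\overline X_n,\ S_n,\ (X_j\mathbf 1\{X_j\notin B\})_{j\le n}\big).$$

**Lemma 4.2.** *For each weight there is a function $T^\circ$ of $\mathcal G$ such that, for both $f=\varphi$ and $f=\varphi+g$,*
$$\mathbb P_f\big(|T_n(w)-T^\circ|>\eta^{1/4}\tau\big)\le C\eta^{1/(D+4)}.$$

**Lemma 4.3.** *The laws of $\mathcal G$ under $\mathbb P_\varphi$ and $\mathbb P_{\varphi+g}$ differ by at most $Cr$ in total variation.*

*Proof of Theorem 4.1.* We may assume $\eta\le1$. Note that $1/n\le\eta$. For a small $\delta>0$, Theorem 3.1 and Lemma 4.2 give
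$$\mathbb P_\varphi(|T_i^\circ-x_i|\le\eta^{1/4}\tau_i)\le C\eta^\delta ,$$
where $T_i^\circ$ and $\tau_i$ belong to $w_i$. By Lemma 4.3, the same holds under $\mathbb P_{\varphi+g}$. By Lemma 4.2 again, $\mathbf 1\{T_n(w_i)>x_i\}$ and $\mathbf 1\{T_i^\circ>x_i\}$ differ with probability at most $C\eta^\delta$ under either law. Replacing all $N$ indicators turns $\phi$ into a function of $\mathcal G$, to which Lemma 4.3 applies. ∎

**Example 4.4.** Fix a nonzero $u\in C_c^\infty((0,1)^d)$ that is orthogonal to the polynomials of degree at most 4, for instance a fifth derivative of a bump function. The Rudin–Shapiro signs $e_0,e_1,\ldots$ satisfy $|\sum_{j<J}e_je^{\mathrm ijz}|\le5\sqrt J$ for all $J$ and all real $z$, see [20]. For $0<h\le1$ and $\varepsilon>0$, let
$$g(x)=\varepsilon\sum_{j\in\{0,\ldots,J-1\}^d}e_{j_1}\cdots e_{j_d}\,u(x/h-j).\tag{3}$$
Then (2) holds with $r=\sqrt d\,Jh$, provided $r\le1$ and $\varepsilon\le c$. The summands have disjoint supports, so
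$$\|g\|_2=\varepsilon(Jh)^{d/2}\|u\|_2,\qquad\|g\|_{H^s}\le Ch^{-s}\|g\|_2.$$
For noninteger $s$, the second bound follows by interpolation. The choice of signs gives
$$\|\hat g\|_\infty\le C\varepsilon h^dJ^{d/2}\le Ch^{d/2}\|g\|_2 .$$
Since $\|\hat g\|_4^2\le\|\hat g\|_\infty\|\hat g\|_2$, we obtain
$$\lambda\le Cnr^4\|g\|_2^2\min\big(h^{d/2},\sqrt n\,h^d\big).\tag{4}$$

## 5 Gaussian weights and uniform power

Let $p(y)$ be one of $|y|^2$, $1+|y|^2$ and $1$, and define
$$T^p_{n,a}=n\int\Big|\frac1n\sum_jp(Y_j)e^{\mathrm it^\top Y_j}-\widehat{p\varphi}(t)\Big|^2e^{-a|t|^2}dt.$$
These are $T_{n,a}$, its version with $\Delta-1$, and a multiple of the BHEP statistic. Put $\iota=0$ if $p=1$, and $\iota=1$ otherwise. With $f_\theta$ the density of $\theta X$, let
$$G_\theta=\big(p(f_\theta-\varphi)\big)^{\wedge},\qquad\Delta_a(\theta)=\int|G_\theta(t)|^2e^{-a|t|^2}dt,\qquad\Lambda=(\log n)^{6+3d/2}.$$

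**Proposition 5.1.** *Let $f\in\mathcal P$, $n\ge n_0$, $a=h^2$ with $0<h\le1$, and $\nu\ge0$. With $\mathbb P_f$-probability at least $1-\beta$, we have $|\hat\theta|\le C/\sqrt n$, and either the test based on $T^p_{n,a}+\nu T^p_{n,1}$ rejects or*
$$n\Delta_a(\hat\theta)\le Cv,\qquad v:=h^{-d/2}+\nu+\iota\Big(\frac{h^{-d}}{\sqrt n}+\frac{\Lambda^2h^{-2d}}{n(1+\nu)}\Big).$$

The last term arises because an alternative with small kurtosis lowers the statistic. The summand $\nu T^p_{n,1}$ guards against this. The next lemma converts a bound on $\Delta_a$ into a distance from normality.

**Lemma 5.2.** *Let $\theta\in\Theta$ and $a=h^2$ with $0<h\le1$.*

a) *Put $m_p=m$ if $p=|y|^2$, and $m_p=0$ otherwise. For $f\in\mathcal P_s$,*
$$\|f-\varphi\|_2\le C\big(h^{-m_p}\Delta_a(\theta)^{1/2}+h^s+|\theta|\big).$$

b) *If $d=1$, $p=y^2$ and $f\in\mathcal P$, the distribution functions $F$ of $f$ and $\Phi$ of $\varphi$ satisfy*
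$$\|F-\Phi\|_\infty\le C\big(h^{-3/2}\Delta_a(\theta)^{1/2}+h+|\theta|/h\big).$$

## 6 Separation rates

We begin with a stronger form of Theorem 1.1 a). It covers, for example, rejection for the smallest $p$-value over a grid of polylogarithmically many tuning parameters.

**Theorem 6.1.** *Let $N=N_n=n^{o(1)}$. For large $n$, every level-$\alpha$ test that is a function of $N$ indicators $\mathbf 1\{T_n(w_i)>x_i\}$, with deterministic $w_i$ and $x_i$, has separation radius at least $cN^{-1/(2\delta)}\rho_n$.*

*Proof.* In (3) take
$$h=\kappa h_n,\qquad\kappa=c_1N^{-1/(2s\delta)},\qquad J=\lceil h^{m/2-1}\rceil,\qquad\varepsilon=c_0h^{s-md/4}.$$
Then $\varepsilon\le c_0$, $r\asymp h^{m/2}$, $\|g\|_2\asymp c_0h^s$ and $\|g\|_{H^s}\le Cc_0$. Fix $c_0$ so small that (2) holds and $\varphi+g\in\mathcal P_s$ for large $n$.

Since $m(d+2)<4s+4m+d$ and $\kappa=n^{-o(1)}$, we have $n^{-1/(d+2)}\le r\le n^{-c}$ for large $n$. By (4) and the definition of $h_n$,
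$$\lambda\le C\min\big(nh^{2s+2m+d/2},\ n^{3/2}h^{2s+2m+d}\big)\le C\kappa^{2s}.$$
Theorem 4.1 bounds the power against $\varphi+g$ by $\alpha+Cc_1^{2s\delta}+o(1)$. For small $c_1$, this is less than $1-\beta$. Hence the radius is at least $\|g\|_2\ge c\kappa^s\rho_n$. ∎

*Proof of Theorem 1.1.* Part a) is the case $N=1$ of Theorem 6.1.

b) Take $p=|y|^2$ and $h=h_n$. By Proposition 5.1 and Lemma 5.2 a), the radius is at most
$$C\big(h^{-m}\sqrt{v/n}+h^s+n^{-1/2}\big).$$
Here $n^{-1/2}\le h^s$, and the definition of $h_n$ gives
$$\max\big(h^{-d/2},\,h^{-d}/\sqrt n\big)\le nh^{2s+2m}.$$
The choice $\nu=\Lambda h^{-d}/\sqrt n$ yields $v\le h^{-d/2}+3\Lambda h^{-d}/\sqrt n$. The radius is thus at most $C\sqrt\Lambda\,\rho_n$.

If $d<4s+4m$, then $nh^d$ is a positive power of $n$. Hence $v\le Ch^{-d/2}$, and the logarithm disappears. If $d<2s+2m$, then $nh^{3d/2}$ is a positive power of $n$, and $v\le Ch^{-d/2}$ holds already for $\nu=0$.

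c) Let $h=n^{-2/(4s+d)}$ and $\nu=0$. Then $v\le Ch^{-d/2}=Cnh^{2s}$ for $p=1$, and also for $p=1+|y|^2$ if $s>d/2$. Since $m_p=0$, the radius is at most $Ch^s$.

The converse is Ingster's argument [14]. In (3), take $J=\lfloor1/(\sqrt d\,h)\rfloor$ and $\varepsilon=c_0h^s$, and give the $J^d$ summands independent random signs. For small $c_0$, these densities lie in $\mathcal P_s$, at distance $\asymp c_0h^s$ from $\varphi$. The likelihood ratio of the mixture has second moment at most
$$\cosh(Cn\varepsilon^2h^d)^{J^d}\le e^{Cc_0^4}$$
under $\mathbb P_\varphi$. For small $c_0$, no level-$\alpha$ test has average power $1-\beta$. ∎

**Theorem 6.2.** *Let $d=1$, and define the separation radius using the class $\mathcal P$ and the distance $\|F-\Phi\|_\infty$. For large $n$, the test based on $T_n(w)$ has radius at least $cn^{-2/11}$ for every weight. The test based on $T_{n,a}$ with $a=n^{-4/11}$ has radius at most $Cn^{-2/11}$.*

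*Proof.* In (3), take $J=1$, $\varepsilon=c_0$ and $r=h=\kappa n^{-2/11}$. Then $\|F-\Phi\|_\infty\ge ch$, while (4) gives $\lambda\le Cnh^{11/2}=C\kappa^{11/2}$. Apply Theorem 4.1 with a small constant $\kappa$.

For the upper bound, take $h=n^{-2/11}$ and $\nu=0$ in Proposition 5.1, so that $v\le Ch^{-1/2}$. Lemma 5.2 b) bounds the radius by $C(h^{-7/4}n^{-1/2}+h)\le Ch$. ∎

By comparison, the Kolmogorov–Smirnov statistic of the residuals equals $\|F-\Phi\|_\infty+O_{\mathbb P}(n^{-1/2})$ uniformly on $\mathcal P$. Its radius is therefore $O(n^{-1/2})$.

## 7 Concluding remarks

For $s\ge d/2$, the Gaussian weights of [6], suitably tuned, already give the best rate that any weight can give. An improvement has to change the statistic in some other way, and for $s>d/2$ it suffices to replace $|Y_j|^2$ by $1+|Y_j|^2$. These are worst-case statements, so they do not conflict with the good simulated power reported in [6].

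For $d\ge4s+4m$ our bounds differ by a power of $\log n$, and we do not know whether that factor is needed. Our results do not cover weights that depend on the data in an unrestricted way, or the doubly estimated statistic of [7].

## A Proofs and auxiliary results

We use one elementary bound repeatedly. Let $R$ be a symmetric kernel and $\mathcal J$ any set of pairs $(j,k)$ with $j\ne k$. Sorting two pairs by their number of common indices gives
$$\mathbb E\Big(\frac1n\sum_{\mathcal J}R(X_j,X_k)\Big)^2\le n^2(\mathbb ER)^2+4n\,\mathbb E\big[\mathbb E(R\mid X_1)^2\big]+2\,\mathbb ER^2,\tag{5}$$
where $R=R(X_1,X_2)$ on the right.

### Proof of Lemma 2.1

The Cauchy–Schwarz inequality over the cubes gives
$$\int(1+|t|)^{-d}\,\omega(dt)\le C\sigma.\tag{6}$$

a) The first bound follows from $\psi_*(0)=1$. Since $\psi_*$ decreases rapidly,
$$\big||\chi_t(y)|^2-|y|^4\big|\le C|y|^4(1+|y|)^2(1+|t|)^{-d}.$$
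Now use (6).

b) Let $\Psi$ be the Fourier transform of $|y|^2(\varphi_\theta-\varphi)$. Each Schwartz seminorm of $\Psi$ is $O(|\theta|)$, and $\mu_\theta=(\Psi-\Psi(0)\psi_*)/\ell$. The numerator vanishes at $0$, so $|\mu_\theta(t)|\le C|\theta|(1+|t|)^{-d}$. Again use (6).

c) We claim that
$$\big|\mathbb E_\varphi\chi_t(\theta X)\overline{\chi_{t'}(\theta X)}\big|\le C(1+|t-t'|)^{-d-1}.$$
This is clear if $|t|,|t'|<1$. If $|t|,|t'|\ge1$, expand the product. One term decreases rapidly in $t-t'$, and the other three decrease rapidly in both $t$ and $t'$. If $|t|<1\le|t'|$, the functions $\chi_t(y)|y|^2\varphi_\theta(y)$ form a bounded subset of Schwartz space, which gives rapid decrease in $t'$. This proves the claim.

Put $v_Q=\int_Q|v|\,d\omega$. By the claim and Young's inequality on $\mathbb Z^d$, the expectation in c) is at most $C\sum_Qv_Q^2$. Finally, $v_Q^2\le\sigma\int_Q|v|^2d\omega$ and $v_Q\le\omega(Q)\|v\|_\infty$. ∎

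### Proof of Lemma 2.2

Let $q(x)\in\mathbb R^D$ list the monomials of degrees one and two, and put $V=n^{-1/2}\sum_j(q(X_j)-\mathbb E_\varphi q(X))$. Then $\mathbb E_f|V|^2\le C$. Moreover $\hat\theta=\theta_V$ for a deterministic map $z\mapsto\theta_z$ with $|\theta_z|\le C_0|z|/\sqrt n$ for $|z|\le c\sqrt n$. Chebyshev's inequality gives the first assertion.

The sum of $d+2$ copies of $q(X)$ has a density bounded by $CM^{d+2}$. Indeed, up to a map with constant Jacobian, this sum is the pair formed by the mean and the scatter matrix $S$. After an orthogonal change of variables, $S=\sum_{i=1}^{d+1}z_iz_i^\top$. For $k$ vectors, the Wishart Jacobian is a constant times $(\det S)^{(k-d-1)/2}$, which is constant for $k=d+1$.

Bobkov and Chistyakov [4, Theorem 1] proved that independent vectors $\xi_i$ in $\mathbb R^D$ satisfy
$$\mathsf M\Big(\sum_i\xi_i\Big)^{-2/D}\ge e^{-1}\sum_i\mathsf M(\xi_i)^{-2/D},$$
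where $\mathsf M$ is the essential supremum of the density. Apply this to blocks of $d+2$ among the at least $n/4$ observations on which $E(\theta)$ does not depend. Given the other observations, $V$ then has a density bounded by $C$. Therefore
$$\mathbb P_f(E(\theta_V),\,|V|\le L)\le C\int_{|z|\le L}\mathbb P_f(E(\theta_z))\,dz,$$
which proves a).

For b), divide the sample into three nearly equal parts. Then $R$ is a sum of nine terms, each involving at most two parts. Apply a) and Markov's inequality to each term. ∎

### Proof of Theorem 3.1

Rescale $w$ so that $\tau=1$. Then $\sigma\le1$ and $W\le\sqrt n$. Write $T=T_n(w)$. It suffices to show, for large $n$ and integers $2\le k\le n^{1/(6D+28)}$, that
$$\sup_x\mathbb P_\varphi(|T-x|\le k^{-D-5})\le Ck^{-1/16}.\tag{7}$$
The theorem follows on taking $k=\lfloor\min(y^{-1/(D+5)},n^{1/(6D+28)})\rfloor$, since it is trivial when this number is bounded.

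**Case 1: $\sigma<k^{-D-4}$.** Then $W\ge\sqrt n/2$. Let $b_{2,d}=n^{-1}\sum_j|Y_j|^4$ be Mardia's kurtosis [17]. By (1), $T-Wb_{2,d}$ is the value at $\hat\theta$ of
$$\frac1n\sum_{i\ne j}\langle\chi(\theta X_i),\chi(\theta X_j)\rangle+\frac1n\sum_j\big(\|\chi(\theta X_j)\|^2-W|\theta X_j|^4\big).$$
For $\theta\in\Theta_L$, Lemma 2.1 and (5) bound the second moment of every subsum by $CL^4\sigma^2$. Lemma 2.2 b) with $L=k$ gives
$$\mathbb P_\varphi(|T-Wb_{2,d}|>1/k)\le Ck^{-2}+Ck^{D+6}\sigma^2\le Ck^{-2}.$$

Near the normal moments, $b_{2,d}$ is a smooth function of the sample moments of order at most four. These deviate from their means by at most $n^{-3/8}$, except with probability $Cn^{-1/4}$. On that event, Taylor's formula yields
$$\sqrt n\,\big(b_{2,d}-d(d+2)\big)=\frac1{\sqrt n}\sum_j\big(|X_j|^4-2(d+2)|X_j|^2+d(d+2)\big)+O(n^{-1/4}).$$
By the Berry–Esseen theorem, $\mathbb P_\varphi(|Wb_{2,d}-x|\le2/k)\le C(k^{-1}+n^{-1/4})$. This proves (7).

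**Case 2: $\sigma\ge k^{-D-4}$.** For a triple $\mathbf x=(x_1,x_2,x_3)$ with mean $\bar x$, put $x_i^*=2\bar x-x_i$. The map $\mathbf x\mapsto\mathbf x^*$ is an orthogonal involution. It preserves $\sum_i x_i$ and $\sum_i x_ix_i^\top$, and it commutes with affine maps. For $\theta\in\Theta$, let
$$\xi(\mathbf x)=\frac12\sum_{i=1}^3\big(\chi(\theta x_i)-\chi(\theta x_i^*)\big),\qquad H=\langle\xi(\mathbf X),\xi(\mathbf X')\rangle,$$
where $\mathbf X,\mathbf X'$ are independent standard normal triples. The terms containing $\psi_*$ cancel in $\xi$, and $\xi(\mathbf x^*)=-\xi(\mathbf x)$.

*Step 1: $\mathbb EH^2\ge c\sigma^2$.* We first show that $\mathbb E|\xi_t|^2\ge c_2^2>0$, uniformly in $t\ne0$ and $\theta\in\Theta$. The density $\varphi_\theta$ dominates a fixed multiple of the $\mathrm N_d(0,\mathrm I_d/2)$ density. It thus suffices to give the points $\theta X_i$ the latter law.

If these three points are $y,y,-2y$, then
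$$\xi_t=\mathrm i|y|^2\big(2\sin(t^\top y)-4\sin(2t^\top y)\big)/\ell(t).$$
Hence the continuous function $\xi_t$ is not identically zero. The same is true of its limit as $t\to0$ with $t/|t|\to e$, which equals $-6\mathrm i|y|^2e^\top y$ at these points.

Any two of the six points $X_i,X_i^*$ have a difference with a density. By the Riemann–Lebesgue lemma, $\mathbb E|\xi_t|^2$ therefore has a positive limit as $|t|\to\infty$. Continuity and compactness now give $c_2$.

Next, $t\mapsto\xi_t$ is Lipschitz into $L^2(\mathbb P)$, uniformly in $\theta$, for the metric $|t-t'|+\big|t/|t|-t'/|t'|\big|$. Near zero this follows from
$$\frac{e^{\mathrm it^\top y}-1}{|t|}=\mathrm i\frac{t^\top y}{|t|}\int_0^1e^{\mathrm izt^\top y}dz.$$
So each $Q\setminus\{0\}$ splits into at most $C$ Borel pieces on which $\xi_t$ has $L^2$-diameter at most $c_2/2$. For $t,t'$ in the same piece, $|\mathbb E\xi_t\overline{\xi_{t'}}|\ge c_2^2/2$. Consequently
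$$\mathbb EH^2=\iint|\mathbb E\xi_t\overline{\xi_{t'}}|^2\,\omega(dt)\omega(dt')\ge c\sum_{\text{pieces}}\omega(\text{piece})^2\ge c\sigma^2.$$

*Step 2: a fourth moment bound.* Each $X_i^*$ is standard normal. Lemma 2.1 thus gives
$$\mathbb E(H^2\mid\mathbf X)\le C\sigma^2\|\xi(\mathbf X)\|_\infty^2,\qquad|H|\le W\|\xi(\mathbf X)\|_\infty\|\xi(\mathbf X')\|_\infty,$$
and each moment of $\|\xi(\mathbf X)\|_\infty$ is bounded. In particular,
$$\mathbb EH^2\le C\sigma^2,\qquad \mathbb EH^4\le(\mathbb EH^2\,\mathbb EH^6)^{1/2}\le C\sigma n^{3/2}.$$

Form $2k$ disjoint groups of $l=\lfloor n/(12k)\rfloor$ triples each. They use at most $n/2$ observations. Let $U_i(\theta)$ be $n^{-1/2}$ times the sum of $\xi$ over group $i$. Then $n\langle U_1,U_2\rangle=\sum_{i,j\le l}H_{ij}$, where each $H_{ij}$ is distributed as $H$.

Reflecting one triple changes the sign of one row or column of $(H_{ij})$ and preserves the joint law. Hence the sum has second moment $l^2\mathbb EH^2\ge cl^2\sigma^2$. Khintchine's inequality, applied to rows and columns, gives
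$$\mathbb E\Big(\sum H_{ij}\Big)^4\le C\,\mathbb E\Big(\sum H_{ij}^2\Big)^2\le C\big(l^4\sigma^4+l^3\sigma^4+l^2\sigma n^{3/2}\big)\le Cl^4\sigma^4.$$
The last step uses $k^2\sigma^{-3}\le k^{3D+14}\le\sqrt n$. By the Paley–Zygmund inequality, $|\langle U_1,U_2\rangle|\ge c\sigma/k$ with probability at least $c$.

*Step 3: random reflections.* For fixed $\theta$, the $k$ pairs $(U_{2i-1},U_{2i})$ are independent. Except with probability $e^{-ck}$, at least $ck$ of them satisfy
$$|\langle U_{2i-1},U_{2i}\rangle|\ge c\sigma/k.\tag{8}$$
By Lemma 2.2 a) with $L=k$, the same holds at $\hat\theta$, except with probability $Ck^{-2}+Ck^De^{-ck}$.

Take independent uniform signs $\epsilon_1,\ldots,\epsilon_{2k}$, and reflect every triple of group $i$ if $\epsilon_i=-1$. This changes neither the law of the sample nor $\hat\theta$. Thus $T$ has the law of
$$\Big\|U_0+\sum_{i=1}^{2k}\epsilon_iU_i(\hat\theta)\Big\|^2,$$
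where $U_0$ does not depend on the signs. The coefficient of $\epsilon_{2i-1}\epsilon_{2i}$ is $2\langle U_{2i-1},U_{2i}\rangle$.

We use a theorem of Razborov and Viola [19], see [18, Theorem 1.3]. If a multilinear quadratic polynomial in independent uniform signs has $j$ disjoint quadratic monomials with coefficients of modulus at least 1, then it lies in a given open interval of length 1 with probability at most $Cj^{-1/16}$.

Since $k^{-D-5}\le\sigma/k$, the interval in (7) is covered by boundedly many open intervals of length $c\sigma/k$. Conditioning on the sample and using (8) proves (7). ∎

### Proof of Lemma 4.2

Rescale so that $\tau=1$. We may assume that $\eta$ is small, and hence that $n$ is large. Put $L=\eta^{-1/(2D+8)}$. Since $L\le r^{-1/2}$ and $n^{-1/2}\le r^{3/2}$, every $\theta\in\Theta_L$ satisfies $|\theta x|\le Cr$ on $B$.

Decompose $\chi(\theta x)=\chi^0(x)+\chi^1(x)$, where
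$$\chi^1(x)=\mathbf 1_B(x)\big(\chi(\theta x)-\mathbb E_\varphi[\chi(\theta X)\mid X\in B]\big).$$
The function $\chi^0$ is constant on $B$. Put
$$R_\theta(x,y)=\langle\chi(\theta x),\chi(\theta y)\rangle-\langle\chi^0(x),\chi^0(y)\rangle,\qquad e(\theta)=\mathbb E_\varphi R_\theta(X,X).$$
Let $T^\circ$ be the value at $\hat\theta$ of $\|n^{-1/2}\sum_j\chi^0(X_j)\|^2+e(\theta)$. This is a function of $\mathcal G$ and does not involve $g$. The difference $T_n(w)-T^\circ$ is the value at $\hat\theta$ of
$$\frac1n\sum_{j\ne k}R_\theta(X_j,X_k)+\frac1n\sum_j\big(R_\theta(X_j,X_j)-e(\theta)\big).\tag{9}$$

We show that, for fixed $\theta\in\Theta_L$, every subsum of (9) has second moment at most $CL^2\eta$. Lemma 2.2 b) then gives the bound
$$CL^{-2}+CL^{D+2}\eta^{1/2}\le C\eta^{1/(D+4)}.$$
We work under $f=\varphi+g\le\frac32\varphi$. The case $f=\varphi$ follows on replacing $g$ by $0$.

*The signal.* Put $\gamma=\int\chi(\theta x)g(x)\,dx$. By (2), $\gamma=\Gamma/\ell$, where
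$$\Gamma(t)=\int|\theta x|^2e^{\mathrm it^\top\theta x}g(x)\,dx,\qquad\Gamma(0)=0.$$
Let $\zeta\in C_c^\infty$ equal 1 on the unit ball. The Fourier transform of $|\theta x|^2\zeta(x/r)$ has $L^1$-norm at most $Cr^2$. Young's inequality and a linear change of variables give
$$\|\Gamma\|_4\le Cr^2\|\hat g\|_4,\qquad\|\Gamma\|_\infty\le Cr^2\|\hat g\|_\infty.$$

As $\theta B$ lies in the unit ball, $\Gamma$ equals its convolution with a fixed Schwartz function. Use this representation for $\Gamma$ if $|t|\ge1$. If $|t|<1$, use it for $\nabla\Gamma$, together with $\Gamma(0)=0$. For the cube $Q$ with centre $z$, we get
$$\gamma_Q:=\sup_Q|\gamma|\le C\int|\Gamma(t)|(1+|t-z|)^{-d-1}dt.$$
Hence $\sum_Q\gamma_Q^4\le C\|\Gamma\|_4^4$ and $\sup_Q\gamma_Q\le C\|\Gamma\|_\infty$. It follows that
$$\|\gamma\|^2\le\sum_Q\omega(Q)\gamma_Q^2\le C\min\big(\sigma\|\Gamma\|_4^2,\ W\|\Gamma\|_\infty^2\big)\le C\lambda/n.\tag{10}$$

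*Off-diagonal terms.* We have $\mathbb E_f\chi^1(X)=\gamma$, $\mathbb E_f\chi(\theta X)=\gamma+\mu_\theta$ and $\|\chi^1(x)\|_\infty\le Cr^2$. Conditional centring reduces second moments, so Lemma 2.1 c) also holds for $\chi^1(X)$. Both versions hold under $f$, because $f\le\frac32\varphi$. Now
$$R_\theta(x,y)=\langle\chi^1(x),\chi(\theta y)\rangle+\langle\chi(\theta x),\chi^1(y)\rangle-\langle\chi^1(x),\chi^1(y)\rangle .$$
This gives $\mathbb E_fR_\theta(X_1,X_2)^2\le Cr^4$, as well as
$$\mathbb E_fR_\theta(x,X)=\langle\chi^1(x),\mu_\theta\rangle+\langle\chi(\theta x),\gamma\rangle,\qquad\mathbb E_fR_\theta(X_1,X_2)=\|\gamma\|^2+2\langle\gamma,\mu_\theta\rangle .$$
By (10) and Lemma 2.1, the right-hand side of (5) is at most
$$C(\lambda+L\sqrt\lambda)^2+C(L^2r^4+\lambda)+Cr^4\le CL^2\eta.$$

*Diagonal terms.* We have $|R_\theta(x,x)|\le CWr^4$. Any subsum of the second part of (9) therefore has variance at most $CW^2r^8/n\le Cr^8$. By (2) and Lemma 2.1 a), its mean is bounded in modulus by
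$$\Big|\int R_\theta(x,x)g(x)\,dx\Big|=\Big|\int\big(\|\chi(\theta x)\|^2-W|\theta x|^4\big)g(x)\,dx\Big|\le Cr^4.$$
This completes the proof. ∎

### Proof of Lemma 4.3

We combine the splitting device, as used in [2], with Lindeberg's replacement method. We may assume that $r$ is small.

The ball $B$ has the same probability, of order $r^d$, under both densities. Given $X\in B$, both laws of $X/r$ dominate $\frac14U$, where $U$ is the uniform law on the unit ball. Write them as $\frac14U+\frac34P_0$ and $\frac14U+\frac34P_1$. By (2), $P_0$ and $P_1$ have the same moments up to order four.

Label each observation as outside, uniform or residual. The labels and the outside observations have the same joint law in both models, and we condition on them. Except with probability $C/(nr^d)$, there are $N'\ge cnr^d$ uniform and $N''\le Cnr^d$ residual observations. With $q$ as in the proof of Lemma 2.2, it remains to compare the two laws of $\sum_{X_j\in B}q(X_j/r)$.

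We use the central limit theorem in total variation [2, Theorem 2.6]. A sum of $k$ i.i.d. vectors with a density and finite third moments is within $O(k^{-1/2})$ of the normal law with the same mean and covariance.

Apply it to blocks of $d+2$ uniform summands. These have a fixed law with a density, as shown above. Leftover uniform summands are common to both models and cannot increase the distance. At a cost of $C/\sqrt{N'}$, we may thus replace the uniform part by a normal vector $Z$ with covariance at least $cN'\mathrm I_D$.

For any Borel set $E$, the third derivatives of $z\mapsto\mathbb P(Z+z\in E)$ are bounded by $C(N')^{-3/2}$. The vector $q$ is bounded on the unit ball, and it has the same mean and covariance under $P_0$ and $P_1$. Exchanging the residual summands one at a time therefore costs at most $CN''(N')^{-3/2}$.

The total is at most $C(nr^d)^{-1/2}\le Cr$. ∎

### Proof of Proposition 5.1

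In this proof, scalar products refer to $L^2(e^{-a|t|^2}dt)$. Let
$$K(y)=(\pi/a)^{d/2}e^{-|y|^2/(4a)},$$
so that $K(0)=\pi^{d/2}h^{-d}$ and $\int K^2\le Ch^{-d}$.

*Step 1: an expansion.* For fixed $\theta\in\Theta$, put $Z_j(t)=p(\theta X_j)e^{\mathrm it^\top\theta X_j}-\widehat{pf_\theta}(t)$. Then $T^p_{n,a}$ is the value at $\hat\theta$ of
$$n\Delta_a(\theta)+2\sum_j\langle Z_j,G_\theta\rangle+\frac1n\sum_{j\ne k}\langle Z_j,Z_k\rangle+\frac1n\sum_j\|Z_j\|^2.$$
Let $H=p(\theta X_1)p(\theta X_2)K(\theta X_1-\theta X_2)$. Since $f\in\mathcal P$,
$$\mathbb E_fH^2\le\mathbb E_f\big[p(\theta X_1)^4K(\theta X_1-\theta X_2)^2\big]\le Ch^{-d}.$$
This controls the three random terms as follows.

- The variable $\langle Z_1,Z_2\rangle$ is the doubly centred version of $H$. By (5), off-diagonal subsums have second moment at most $Ch^{-d}$.
- The covariance operator of $Z_1$ has squared Hilbert–Schmidt norm $\mathbb E\langle Z_1,Z_2\rangle^2$. Hence $\mathbb E\langle Z_1,G_\theta\rangle^2\le Ch^{-d/2}\Delta_a(\theta)$.
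- We have $\|Z_1\|^2=K(0)p(\theta X_1)^2-2\mathbb E(H\mid X_1)+\mathbb EH$. The last two terms have second moment at most $Ch^{-d}$, and $p(\theta X_1)^2$ has variance at most $C\iota$.

Apply Lemma 2.2 b) with a large fixed $L$ to each term, after dividing the linear term by $\sqrt{n\Delta_a(\theta)}$. (It vanishes if $\Delta_a(\theta)=0$.) Use also $Ch^{-d/4}\sqrt{n\Delta_a}\le\frac12n\Delta_a+C'h^{-d/2}$. With any prescribed probability below 1, and $C$ depending on it, we get $|\hat\theta|\le C/\sqrt n$ and
$$\Big|T^p_{n,a}-n\Delta_a(\hat\theta)-K(0)\int p^2f_{\hat\theta}\Big|\le\frac n2\Delta_a(\hat\theta)+C\Big(h^{-d/2}+\iota\frac{h^{-d}}{\sqrt n}\Big).\tag{11}$$
This also holds with $a=h=1$.

For $f=\varphi$, we have $\Delta_a(\theta)\le C|\theta|^2$ and $|\int p^2(\varphi_\theta-\varphi)|\le C\iota|\theta|$. The critical value of $T^p_{n,a}+\nu T^p_{n,1}$ is therefore at most
$$K(0)\int p^2\varphi+Cv.\tag{12}$$

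*Step 2: the kurtosis deficit.* We claim that
$$\int p^2(f_\theta-\varphi)\ge-C\iota\big(\Lambda\,\Delta_1(\theta)^{1/2}+1/n\big).\tag{13}$$
This is trivial for $p=1$. Otherwise choose a compactly supported $\zeta$ of Gevrey class 2, with $0\le\zeta\le1$ and $\zeta=1$ on the unit ball. The Fourier transforms of $\zeta$ and $|y|^2\zeta$ are $O(e^{-c\sqrt{|t|}})$.

Put $p_0(y)=p(y)\zeta(y/\log^3n)$. Then
$$\|p_0\|_2\le C\Lambda,\qquad\int_{|t|>1}|\hat p_0|\le C/n,\qquad\int(p-p_0)p\varphi\le C/n.$$
Since $(p-p_0)pf_\theta\ge0$, Parseval's formula gives
$$\int p^2(f_\theta-\varphi)\ge(2\pi)^{-d}\int\overline{\hat p_0}\,G_\theta-C/n.$$
Use the Cauchy–Schwarz inequality on $|t|\le1$, and $|G_\theta|\le C$ elsewhere. This proves (13).

*Step 3: conclusion.* Since $\Delta_1\le\Delta_a$,
$$Ch^{-d}\Lambda\sqrt{\Delta_1}\le\frac n4(\Delta_a+\nu\Delta_1)+\frac{C'\Lambda^2h^{-2d}}{n(1+\nu)}.$$
Combine this with (13) and with (11) for $a$ and for 1. With probability at least $1-\beta$,
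$$T^p_{n,a}+\nu T^p_{n,1}\ge K(0)\int p^2\varphi+\frac n4\Delta_a(\hat\theta)-Cv.$$
Comparison with (12) completes the proof. ∎

### Proof of Lemma 5.2

Put $\Psi=\hat f_\theta-\psi$ and $\Delta_a=\Delta_a(\theta)$.

a) Let $\zeta(t)=\zeta_0(ht)$, where $\zeta_0$ is smooth, takes values in $[0,1]$, equals 1 on the unit ball, and vanishes outside the ball of radius 2. Let $g_0$ have Fourier transform $\zeta\Psi$. Since $f_\theta$ is bounded in $H^s$ and in $L^\infty$,
$$\|f_\theta-\varphi-g_0\|_2\le Ch^s,\qquad\|g_0\|_\infty\le C,\qquad\|\Psi\nabla\zeta\|_2\le Ch^{s+1},\qquad\|\zeta G_\theta\|_2\le C\sqrt{\Delta_a}.$$
Moreover, $\|f-\varphi\|_2\le C\|f_\theta-\varphi\|_2+C|\theta|$. It thus suffices to show that $\|g_0\|_2\le C(h^{-m_p}\sqrt{\Delta_a}+h^s)$. For $p=1$ we have $G_\theta=\Psi$, and this is immediate.

Let $p=|y|^2+p(0)$, so that $G_\theta=(-\Delta+p(0))\Psi$. Integration by parts, as in Caccioppoli's inequality, gives
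$$\operatorname{Re}\int\zeta^2\overline\Psi\,G_\theta=\|\nabla(\zeta\Psi)\|_2^2+p(0)\|\zeta\Psi\|_2^2-\|\Psi\nabla\zeta\|_2^2.$$
By Plancherel's theorem,
$$\int p|g_0|^2\le C\|g_0\|_2\sqrt{\Delta_a}+Ch^{2s+2}.\tag{14}$$
This settles the case $p=1+|y|^2$.

For $p=|y|^2$ we use
$$\|g_0\|_2^2\le Ch^{-m}\int|y|^2|g_0|^2+Ch^{2s}.\tag{15}$$
If $m=2$, then (15) is Poincaré's inequality for $\zeta\Psi$ on the ball of radius $2/h$. If $m=4s/d$, split $\int|g_0|^2$ at $|y|=h^{m/2}$ and use $\|g_0\|_\infty\le C$ on the inner part. Together, (14) and (15) give
$$\|g_0\|_2^2\le Ch^{-m}\|g_0\|_2\sqrt{\Delta_a}+Ch^{2s},$$
and the assertion follows.

b) Here $\Psi''=-G_\theta$, $\Psi(0)=0$ and $|\Psi'(0)|\le|\theta|$. For $|t|\le1/h$, Taylor's formula and the Cauchy–Schwarz inequality give $|\Psi(t)/t|\le|\theta|+C\sqrt{|t|\Delta_a}$. By Esseen's smoothing inequality, the distribution function $F_\theta$ of $\theta X$ satisfies
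$$\|F_\theta-\Phi\|_\infty\le C\int_{-1/h}^{1/h}\Big|\frac{\Psi(t)}t\Big|\,dt+Ch\le C\big(|\theta|/h+h^{-3/2}\sqrt{\Delta_a}+h\big).$$
Finally, $\|F-\Phi\|_\infty\le\|F_\theta-\Phi\|_\infty+C|\theta|$. ∎
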